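\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\Pw}{\mathbb{P}_n^w}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Deviations for the Weighted Ewens-Pitman Model]{Deviations for the Weighted Ewens-Pitman Model and the Phase Transition at $\alpha=\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the deviation scales of the number of types $K_n$ in the Ewens-Pitman model survive a small reweighting of the model if and only if $\alpha<\frac12$. Each type receives a weight attached to the time of its first appearance. The weights are periodic or i.i.d., bounded away from $0$ and $\infty$, with mean one and any positive variance. For $\alpha<\frac12$ the scales are unchanged and the moderate deviation constant strictly increases. The typical size of $K_n$ drops from $n^\alpha$ to $\sqrt{n/\ln n}$ for $\alpha=\frac12$, and to $\sqrt n$ for $\alpha>\frac12$. We determine the large and moderate deviation rates and, for $\alpha\geq\frac12$, precise tail asymptotics in an explicit range. For i.i.d.\ weights and $\alpha\geq\frac12$, almost sure moderate deviations fail at speeds of iterated logarithmic order.
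\end{abstract}

\maketitle

\section{Introduction}

The Ewens-Pitman model describes the types in a sample from a population whose frequencies have the Poisson-Dirichlet distribution $PD(\alpha,\theta)$. Throughout, $\alpha\in(0,1)$ and $\theta>-\alpha$ are fixed. Let $K_n$ be the number of types among the first $n$ observations, and let $\xi_i=K_i-K_{i-1}$ indicate that observation $i$ is of a new type. Then $K_1=1$ and
\begin{equation}\label{rule}
\mathbb{P}(\xi_{n+1}=1\mid K_1,\dots,K_n)=\frac{\theta+\alpha K_n}{\theta+n}.
\end{equation}

The ratio $K_n/n^\alpha$ has a positive almost sure limit $S_{\alpha,\theta}$ (see \cite{P}). Feng and Hoppe \cite{FH} proved the large deviation principle (LDP) for $K_n/n$, with rate function
\begin{equation}\label{pure}
I(x)=\sup_{h>0}\{hx-F_0(h)\},\qquad F_0(h)=-\ln\big[1-(1-e^{-h})^{1/\alpha}\big].
\end{equation}
A shorter proof and a concentration inequality are in \cite{BF}. The moderate deviation principle (MDP) is due to Favaro, Feng and Gao \cite{FFG}, and hierarchical models are treated in \cite{Y}. Peng and Zhou \cite{PZ} derived precise deviations and drew two conclusions from them. The first is that
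\begin{equation}\label{pureMDP}
\frac1{b_n}\ln\mathbb{P}(K_n\geq yn^\alpha b_n^{1-\alpha})\to-c_\alpha y^{\frac1{1-\alpha}},\qquad c_\alpha=(1-\alpha)\alpha^{\frac\alpha{1-\alpha}},
\end{equation}
at every speed $b_n\to\infty$ with $b_n/n\to0$. The second is a phase transition: $I''(0+)$ is infinite for $\alpha<\frac12$ and zero for $\alpha>\frac12$.

Neither the fluctuation theorem nor (\ref{pureMDP}) changes its form at $\alpha=\frac12$. One may therefore ask whether this transition has any effect on $K_n$ itself, and how far (\ref{pureMDP}) extends beyond the exact rule (\ref{rule}). One family of examples addresses both questions. Given positive numbers $w=(w_i)$, give the weight $w_i$ to a type first seen at time $i$:
$$
d\Pw=\frac1{Z_n}\prod_{i=2}^nw_i^{\xi_i}\,d\mathbb{P},\qquad Z_n=\mathbb{E}\prod_{i=2}^nw_i^{\xi_i}.
$$
The simplest case is $w_i=1+(-1)^i\sigma$, with $\sigma\in(0,1)$ as small as we like. For $\alpha<\frac12$ we will see that $K_n$ stays of order $n^\alpha$, and that (\ref{pureMDP}) holds with a larger constant. For $\alpha>\frac12$, the law under $\Pw$ of
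\begin{equation}\label{example}
\frac{\alpha^2\sigma^2}{2\alpha-1}\,\frac{K_n^2}{n}
\end{equation}
converges to the chi-square law with $1+\theta/\alpha$ degrees of freedom.

The reason for the threshold can be seen heuristically. A new type appears at time $i$ with probability $q_i\approx\alpha S_{\alpha,\theta}\,i^{\alpha-1}$. At second order the weights cost a factor $\exp\{-\frac{\sigma^2}2\sum q_i^2\}$, and this series diverges exactly when $\alpha\geq\frac12$. The same kind of computation underlies the Harris criterion for pinning models \cite{H,GLT} and the random coin tossing problem \cite{HK}. Those works rely on a renewal structure, and we do not use their results. To our knowledge $\Pw$ has not been studied before. The disordered restaurant of \cite{BMMU} is a different model, in which the weights govern the growth of existing tables.

\subsection{Notations}
\begin{itemize}
\item $\gamma=\theta/\alpha>-1$, $\beta=\frac{\alpha}{1-\alpha}$, $\eta_i=w_i-1$ and $(a)_{k\uparrow1}=\Gamma(a+k)/\Gamma(a)$.
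\item $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies between two positive constants. Constants may depend on $\alpha$, $\theta$ and the sequence $w$.
\item The sequence $w$ is \emph{admissible} if it satisfies the following conditions. All $w_i$ lie in an interval $[c_0,1/c_0]$ with $c_0>0$. The measures $\frac1n\sum_{i\leq n}\delta_{w_i}$ converge weakly to a law $\nu$ with mean $1$ and variance $\sigma^2>0$. For every $\eps>0$,
\begin{equation}\label{adm}
\Big|\sum_{i\leq n}\eta_i\Big|+\Big|\sum_{i\leq n}(\eta_i^2-\sigma^2)\Big|=O(n^{\frac12+\eps}),\qquad\sum_{i\leq n}\frac{\eta_i}{\sqrt i}=o(\ln n).
\end{equation}
\item For $\alpha>\frac12$ put $\tau=\frac{\alpha^2\sigma^2}{2\alpha-1}$. We define
$$
s(t)=\begin{cases}t^\alpha,&\alpha<\frac12,\\ \frac2\sigma\sqrt{t/\ln t},&\alpha=\frac12,\\ \sqrt{t/\tau},&\alpha>\frac12,\end{cases}
\qquad s_n=s(n),\qquad G_n=\frac{\alpha s_n}{n^\alpha}\sum_{i\leq n}i^{\alpha-1}\eta_i .
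$$
\end{itemize}
Every positive, nonconstant periodic sequence with mean one is admissible. By the law of the iterated logarithm, so is almost every i.i.d.\ sequence whose law is nondegenerate, has mean one and has compact support in $(0,\infty)$.

\subsection{Main Results}
In all theorems $w$ is admissible. Let $F$ be the solution, constructed in Lemma \ref{ODE}, of
\begin{equation}\label{ode}
F(h)=\int\ln\big[1+\alpha F'(h)(ve^h-1)\big]\,\nu(dv),\qquad h>0,
\end{equation}
and put $I_\nu(x)=\sup_{h>0}\{hx-F(h)\}$.

\begin{theorem}[LDP and phase transition]\label{T1}
For every $x\in(0,1)$ we have $I_\nu(x)>I(x)$ and
$$
\lim_{n\to\infty}\frac1n\ln\Pw(K_n\geq xn)=-I_\nu(x).
$$
As $x\to0$,
\begin{equation}\label{tri}
I_\nu(x)\sim\begin{cases}c_\nu x^{\frac1{1-\alpha}},&\alpha<\frac12,\\[2pt] \frac{\sigma^2}4x^2\ln\frac1x,&\alpha=\frac12,\\[2pt] \frac{\alpha^2\sigma^2}{2(2\alpha-1)}x^2,&\alpha>\frac12,\end{cases}
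\end{equation}
where $c_\alpha<c_\nu<\infty$. Moreover, $I_\nu''(0+)=\infty$ for $\alpha\leq\frac12$, and $I_\nu''(0+)=\tau$ for $\alpha>\frac12$.
\end{theorem}

Thus every admissible sequence forces a quadratic lower bound on the rate function, and the phase with $I''(0+)=0$ disappears.

\begin{theorem}[Stability for $\alpha<\frac12$]\label{T2}
Let $\alpha<\frac12$. Then $Z_n$ has a limit in $(0,\infty)$, and the law of $K_n/n^\alpha$ under $\Pw$ converges to a law with a positive density on $(0,\infty)$. If $b_n\to\infty$ and $b_n/n\to0$, then for every $y>0$,
$$
\lim_{n\to\infty}\frac1{b_n}\ln\Pw(K_n\geq yn^\alpha b_n^{1-\alpha})=-c_\nu y^{\frac1{1-\alpha}}.
$$
\end{theorem}

For $\alpha\geq\frac12$, put $t_n=n^{\min\{\alpha,2/3\}}$ if $\alpha\neq\frac23$, and $t_n=n^{2/3}(\ln n)^{-1/3}$ if $\alpha=\frac23$. Note that $t_n/s_n\to\infty$. Let
$$
\Psi(y,G)=\int_y^\infty t^{\gamma}e^{Gt-t^2/2}\,dt,\qquad C_*=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(1+\gamma)}.
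$$

\begin{theorem}[Precise deviations and MDP for $\alpha\geq\frac12$]\label{T3}
Let $\alpha\geq\frac12$.
\begin{itemize}
\item[(a)] For every sequence $0\leq y_n=o(t_n/s_n)$,
$$
\Pw(K_n\geq y_ns_n)\sim\frac{\Psi(y_n,G_n)}{\Psi(0,G_n)},\qquad Z_n\sim C_*\Big(\frac{s_n}{n^\alpha}\Big)^{1+\gamma}\Psi(0,G_n).
$$
\item[(b)] If $b_n/(1+G_n^2)\to\infty$ and $b_n/n\to0$, then for every $y>0$,
\begin{equation}\label{MDP}
\lim_{n\to\infty}\frac1{b_n}\ln\Pw\big(K_n\geq y\,b_n\,s(n/b_n)\big)=-\frac{y^2}2.
\end{equation}
\item[(c)] Let the weights be i.i.d.\ with law $\nu$. Then $G_n$ converges in distribution to $N(0,1)$. Let $b_n\to\infty$ be deterministic with $b_n/n\to0$, and put $\ell_n=\ln\ln n$ for $\alpha>\frac12$ and $\ell_n=\ln\ln\ln n$ for $\alpha=\frac12$. If $b_n/\ell_n\to\infty$, then (\ref{MDP}) holds almost surely. If $b_n=O(\ell_n)$, then almost surely the probability in (\ref{MDP}) has upper limit $1$ for all small $y>0$.
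\end{itemize}
\end{theorem}

For periodic weights $\sum i^{\alpha-1}\eta_i$ converges. Hence $G_n\to0$ when $\alpha\geq\frac12$, and (a) gives the limit law of (\ref{example}). For i.i.d.\ weights, Theorem \ref{T2} and (c) show that the almost sure MDP holds at every speed, as in \cite{PZ}, exactly when $\alpha<\frac12$.

The contour integral of \cite{PZ} is not available for $\Pw$, and Section \ref{rep} replaces it by a log-concave triangular array. Section \ref{large} proves the LDP. Section \ref{local} obtains local estimates from a maximum principle for the ratios of the array, and Section \ref{global} sums them. Section \ref{remarks} contains some remarks.

\section{Recursive Representation of $\Pw(K_n=k)$}\label{rep}

We split the distribution according to the value $l\in\{1,\dots,m\}$ of $K_m$, where $m=\lceil\beta\rceil$. For $n\geq m$ put $a_n=\alpha/(n-\alpha l)$. Define $Y_n=Y_n^{(l)}$ by $Y_m(j)=\mathbb{I}_{\{j=0\}}$ and
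\begin{equation}\label{rec}
Y_{n+1}(j)=(1-a_nj)Y_n(j)+a_nj\,w_{n+1}Y_n(j-1).
\end{equation}
Every statement about $Y_n$ below holds for each $l$. Since $l\leq m$ and $n\geq\beta$,
\begin{equation}\label{pos}
1-\alpha\leq1-a_nj\leq1,\qquad1-a_n(j+1)\geq0\qquad(0\leq j\leq n-m).
\end{equation}
In particular $Y_n(0)=1$, $Y_n(j)>0$ for $0\leq j\leq n-m$, and $Y_n(j)=0$ otherwise.

\begin{lemma}\label{representation}
For $n\geq m$ we have $Z_n\Pw(K_n=k)=\sum_{l\leq\min\{m,k\}}A_{n,l}(k-l)Y_n^{(l)}(k-l)$, where, uniformly in $j\geq0$ as $n\to\infty$,
\begin{equation}\label{coef}
A_{n,l}(j)\asymp\frac1{n^\alpha}\Big(\frac{j+1}{n^\alpha}\Big)^{\gamma+l-1},\qquad A_{n,1}(j)\sim\frac{C_*}{n^{\alpha(1+\gamma)}}\frac{\Gamma(j+1+\gamma)}{j!}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_n(j)=\mathbb{E}[\prod_{i=2}^nw_i^{\xi_i};K_m=l,K_n=l+j]$. By (\ref{rule}),
$$
P_{n+1}(j)=\frac{n-\alpha(l+j)}{n+\theta}P_n(j)+w_{n+1}\frac{\alpha(\gamma+l+j-1)}{n+\theta}P_n(j-1).
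$$
Hence $P_n(j)/A_{n,l}(j)$ solves (\ref{rec}) if we set
$$
A_{n,l}(j)=P_m(0)\,\frac{(m-\alpha l)_{n-m\uparrow1}}{(m+\theta)_{n-m\uparrow1}}\,\frac{(\gamma+l)_{j\uparrow1}}{j!}.
$$
Here $P_m(0)>0$, and for $l=1$ it equals $(1-\alpha)_{m-1\uparrow1}/(1+\theta)_{m-1\uparrow1}$. Stirling's formula gives (\ref{coef}).
\end{proof}

The first part of the next lemma follows the classical argument of Kurtz \cite{K} for triangular arrays.

\begin{lemma}\label{concave}
The function $j\mapsto\ln Y_n(j)$ is concave on $\{0,\dots,n-m\}$. If $1\leq j_0\leq n-m$ and $Y_n(j_0)\leq e^{-1}$, then
\begin{equation}\label{tail}
\sum_{j\geq j_0}A_{n,l}(j)Y_n(j)\leq C\Big(\frac{j_0}{n^\alpha}\Big)^{\gamma+l}Y_n(j_0).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. Write $Y_j=Y_n(j)$, $f_j=1-a_nj$ and $g_j=a_njw_{n+1}$. For $1\leq j\leq n-m$, expanding (\ref{rec}) gives
\begin{align*}
&Y_{n+1}(j)^2-Y_{n+1}(j-1)Y_{n+1}(j+1)\\
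&\quad=a_n^2(Y_j-w_{n+1}Y_{j-1})^2+f_{j-1}f_{j+1}(Y_j^2-Y_{j-1}Y_{j+1})\\
&\qquad+g_{j-1}g_{j+1}(Y_{j-1}^2-Y_{j-2}Y_j)+g_{j-1}f_{j+1}(Y_{j-1}Y_j-Y_{j-2}Y_{j+1}).
\end{align*}
Each term is nonnegative by (\ref{pos}) and the induction hypothesis. Since $Y_n(0)=1$, concavity gives $Y_n(j)\leq Y_n(j_0)^{j/j_0}\leq Y_n(j_0)e^{1-j/j_0}$ for $j\geq j_0$. Now (\ref{tail}) follows from (\ref{coef}).
\end{proof}

\section{Large Deviations}\label{large}

For $q\in[0,1]$ let
$$
g(q,h)=\int\ln[1+q(ve^h-1)]\,\nu(dv),\qquad\kappa=\ln\alpha+\int\ln v\,\nu(dv).
$$
Equation (\ref{ode}) reads $F=g(\alpha F',h)$. The function $g$ is smooth and strictly concave in $q$, with $g(0,h)=0$. Differentiation gives
\begin{equation}\label{gfacts}
g_q(0,h)=e^h-1,\qquad qg_q<1,\qquad g_{qh}>0,\qquad g_h=q+q(1-q)g_q.
\end{equation}

\begin{lemma}\label{ODE}
Equation (\ref{ode}) has a smooth solution on $(0,\infty)$ with $F''>0$, $F(0+)=F'(0+)=0$, and $F(h)-h\to\kappa$ as $h\to\infty$. It satisfies $F<F_0$, and $\lambda=\lim_{h\to0}h^{-1/\alpha}F(h)$ exists in $[0,1)$.
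\end{lemma}

\begin{proof}
For $h>0$, let $g(\cdot,h)$ attain its maximum $g^*(h)$ at $q^*(h)\in(0,1]$. The maximizer is unique, so it is continuous in $h$, and $(g^*)'=g_h(q^*,h)=q^*$ by (\ref{gfacts}). On $\Omega=\{(h,F):h>0,\ 0<F<g^*(h)\}$, let $Q(h,F)\in(0,q^*(h))$ be the root of $g(Q,h)=F$. It is smooth and $g_q(Q,h)>0$. We solve $F'=Q(h,F)/\alpha$ in $\Omega$.

Every solution extends to the left as far as $h=0$. Indeed, concavity gives $Q\leq F/g^*(h)$, so $F$ cannot reach $0$ at a point $h_1>0$. If $g^*-F\to0$ as $h\downarrow h_1$, then $Q\to q^*(h_1)$ and $(g^*-F)'\to(1-1/\alpha)q^*(h_1)<0$. This is impossible, because $g^*-F>0$ to the right of $h_1$.

Along a solution put $q=\alpha F'$. Differentiating $F=g(q,h)$ gives
\begin{equation}\label{Delta}
g_q\,q'=q\Delta,\qquad\Delta=\frac1\beta-(1-q)g_q(q,h).
\end{equation}
At a zero of $\Delta$ we have $q'=0$, and therefore $\Delta'=-(1-q)g_{qh}<0$.

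Fix $h_0$ with $c_0e^{h_0}>1$ and $h_0+\kappa>0$, so that $q^*=1$ on $[h_0,\infty)$. For $T>h_0$, let $F_T$ be the solution with $F_T(T)=g(\alpha,T)$, that is, $F_T'(T)=1$. Then $\Delta(T)>0$ by (\ref{gfacts}). Since $\Delta$ decreases through each of its zeros, $\Delta>0$ on $(0,T]$. Thus $F_T$ is convex and $F_T'\leq1$ there. As $g(\alpha,T)\geq T+\kappa$, we obtain
\begin{equation}\label{sandwich}
h+\kappa\leq F_T(h)\leq g(\alpha,h),\qquad h_0\leq h\leq T.
\end{equation}
Solutions do not cross, so (\ref{sandwich}) shows that $F_T$ is nonincreasing in $T$ and that its limit $F$ stays in $\Omega$ for $h\geq h_0$. By continuous dependence on the initial value, $F$ is a solution on $(0,\infty)$ with $\Delta\geq0$. A zero of $\Delta$ would force a change of sign, so $F''>0$. The bounds (\ref{sandwich}) give $F(h)-h\to\kappa$. Since $g(\cdot,0)$ has its unique maximum at $q=0$, both $g^*$ and $q^*$ tend to $0$ with $h$. Hence $F(0+)=F'(0+)=0$.

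Finally, Jensen's inequality in (\ref{ode}) gives $e^F-1<\alpha F'(e^h-1)$. This says that the ratio $(1-e^{-F(h)})/(1-e^{-h})^{1/\alpha}$ is strictly increasing. Its limit at infinity is $1$, which proves the last two claims.
\end{proof}

It follows that $I_\nu>I$ on $(0,1)$. Also, $I_\nu$ is continuous and increasing on $[0,1]$ and smooth on $(0,1)$, with $I_\nu(0)=I_\nu'(0+)=0$, $I_\nu(1)=-\kappa$ and
\begin{equation}\label{HJ}
xI_\nu'(x)-I_\nu(x)=g(\alpha x,I_\nu'(x)).
\end{equation}
The next proof is a discrete version of the perturbed test function method of Evans \cite{E}.

\begin{lemma}\label{localLDP}
As $n\to\infty$, $\max_{0\leq j\leq n-m}|\frac1n\ln Y_n(j)+I_\nu(j/n)|\to0$.
\end{lemma}

\begin{proof}
Write $x=j/n$. We first treat $x$ near $0$ and $1$. By (\ref{rec}), $Y_n(j)$ is a sum over $\binom{n-m}{j}$ paths. A flat step has weight in $[1-\alpha,1]$. An up step at time $i$ to level $j'\leq i$ has weight $a_ij'w_{i+1}\asymp j'/i$. Every path therefore has weight at most $C^j$, and the path whose up steps come last has weight at least $j!(c/n)^j$. Thus $\frac1n\ln Y_n(j)=O(x\ln(e/x))$.

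For $x\geq\frac34$, write the weight of a path as $j!\prod_{i=m}^{n-1}a_iw_{i+1}$ times one factor $\asymp i$ for each flat step at a time $i$. These factors are at most $Cn$, and they are at least $cn$ for the path whose flat steps come last. Since $\sum_{i=m}^{n-1}\ln(a_iw_{i+1})=n\kappa-\ln n!+o(n)$, we get
$$
\frac1n\ln Y_n(j)=\kappa+O\Big((1-x)\ln\frac1{1-x}\Big)+o(1).
$$
Given $\eps>0$, we can thus choose $\delta>0$ such that $|\ln Y_n(j)+nI_\nu(x)|\leq\eps n$ for large $n$ and $x\notin[2\delta,1-2\delta]$.

For the remaining $x$, set $H(v,x)=\ln(1-\alpha x+\alpha xve^{I_\nu'(x)})$ and
$$
E_n(x)=\frac1n\sum_{i\leq n}H(w_i,x)-\int H(v,x)\,\nu(dv),\qquad\Phi_n(j)=nE_n(j/n)-nI_\nu(j/n).
$$
The function $E_n$ and its first two derivatives tend to $0$ uniformly on compact subsets of $(0,1)$. Taylor's formula and (\ref{HJ}) give, uniformly for $x\in[\delta,1-\delta]$,
$$
\Phi_n(j-1)-\Phi_n(j)=I_\nu'(x)+o(1),\qquad\Phi_{n+1}(j)-\Phi_n(j)=H(w_{n+1},x)+o(1).
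$$
Consequently
$$
(1-a_nj)e^{\Phi_n(j)}+a_nj\,w_{n+1}e^{\Phi_n(j-1)}=e^{\Phi_{n+1}(j)+o(1)}.
$$
Let $D_n$ be the maximum of $|\ln Y_n(j)-\Phi_n(j)|$ over $\delta\leq j/n\leq1-\delta$. If $j/(n+1)\in[2\delta,1-2\delta]$, we compare the last display with (\ref{rec}), whose coefficients are positive. For the other $j$ we use the choice of $\delta$. This gives $D_{n+1}\leq\max\{D_n+o(1),2\eps(n+1)\}$ for large $n$. Hence $\limsup D_n/n\leq2\eps$, and $\eps$ is arbitrary.
\end{proof}

The coefficients in Lemma \ref{representation} lie between two powers of $n$. Therefore $\frac1n\ln[Z_n\Pw(K_n\geq xn)]\to-I_\nu(x)$ for $x\in[0,1)$. The case $x=0$ gives $\frac1n\ln Z_n\to0$, and the first assertion of Theorem \ref{T1} follows.

\section{Local Precise Deviations}\label{local}

An error $o(n)$ is too large when $j=o(n)$, so we turn to the ratios
$$
r_n(j)=\frac{Y_n(j+1)}{Y_n(j)},\qquad\bar w_n=r_n(0),\qquad u_n(j)=\bar w_n-r_n(j).
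$$
By Lemma \ref{concave}, $0=u_n(0)\leq u_n(1)\leq\dots\leq\bar w_n$.

By (\ref{rec}), $\bar w_{n+1}=(1-a_n)\bar w_n+a_nw_{n+1}$. For $n>m$ let $\pi_n=\Gamma(n-\alpha l-\alpha)/\Gamma(n-\alpha l)$, so that $\pi_{n+1}=(1-a_n)\pi_n$ and $\pi_n=n^{-\alpha}(1+O(\frac1n))$. The increments of $(\bar w_n-1)/\pi_n$ are $\alpha(n+1)^{\alpha-1}\eta_{n+1}+O(n^{\alpha-2})$. Hence, for some real constant $c$,
\begin{equation}\label{mean}
\bar w_n-1=G_n/s_n+(c+o(1))n^{-\alpha}.
\end{equation}
By (\ref{adm}) and summation by parts, $G_n$ converges for $\alpha<\frac12$, is $o(\sqrt{\ln n})$ for $\alpha=\frac12$, and is $O(n^\eps)$ for every $\eps>0$ when $\alpha>\frac12$. In particular $\bar w_n-1=O(n^{-\alpha}+n^{-\frac12+\eps})$. Difference quotients of convergent concave functions converge where the limit is differentiable, so Lemmas \ref{concave} and \ref{localLDP} give
\begin{equation}\label{ulimit}
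\lim_{n\to\infty}u_n(\lfloor xn\rfloor)=1-e^{-I_\nu'(x)},\qquad0<x<1.
\end{equation}

From now on $x=j/n$. We say that an estimate holds \emph{in a cone} if it holds uniformly for $n\geq n_0$ and $1\leq j\leq\delta n$, where $\delta$ is small enough and $n_0=n_0(\delta)$ is large enough. The letter $\rho$ denotes an exponent larger than $\alpha$, which may decrease from line to line. Put
$$
d=d_n(j)=|\bar w_n-1|+u_n(j)+x.
$$
By (\ref{ulimit}) and the monotonicity of $u_n$, we can make $d$ as small as we wish by shrinking the cone.

Write $r=r_n(j)$ and $r_-=r_n(j-1)$, and let
$$
N=r_-+a_nj(w_{n+1}-r_-),\qquad p=a_nj\,w_{n+1}/N.
$$
In a cone, $r$, $r_-$ and $N$ are all $1+O(d)$, and $0\leq p\leq1-a_n$. We regard $p$ as a given coefficient and define the linear operator
$$
\cL f=f_{n+1}(j)-(1-a_n-p)f_n(j)-pf_n(j-1).
$$
To absorb the oscillation of $p$ we use the variable
$$
z=z_n(j)=\chi_nx,\qquad\chi_n=\exp\Big\{\alpha\sum_{i\geq n}\frac{\eta_{i+1}}i\Big\}=1+O(n^{-\frac12+\eps}),
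$$
where the estimate comes from (\ref{adm}).

\begin{lemma}\label{operator}
Let $\phi(z)=z^\mu$ or $\phi(z)=z^\mu\ln\frac1z$, with $\mu>\alpha$ and $\phi(0)=0$. In a cone,
\begin{align}
n\cL u&=\alpha^2\eta_{n+1}^2x+O(xd),\label{Lu}\\
n\cL\phi(z)&=\alpha\phi(z)-(1-\alpha)z\phi'(z)+O(\phi(z)d+n^{-\rho}).\label{Lphi}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a_n$ and $w=w_{n+1}$. Dividing (\ref{rec}) at $j+1$ by (\ref{rec}) at $j$ gives
$$
r_{n+1}(j)=\frac{r_-}N\big[(1-aj)r+ajw+a(w-r)\big]=(1-p)r+pr_-+a(w-r)\frac{r_-}N.
$$
Subtract this from $\bar w_{n+1}=\bar w_n+a(w-\bar w_n)$ and use $r_-/N=1-aj(w-r_-)/N$. We obtain the identity
$$
\cL u=a^2j\,(w-r)(w-r_-)/N,
$$
which implies (\ref{Lu}).

Next, $z_{n+1}(j)/z=1-(1+\alpha\eta_{n+1})/n+O(n^{-2})$. By Taylor's formula,
\begin{align*}
n[\phi(z_{n+1}(j))-\phi(z)]&=-(1+\alpha\eta_{n+1})z\phi'(z)+O(\phi(z)/n),\\
j[\phi(z)-\phi(z_n(j-1))]&=z\phi'(z)+O(\phi(z)/j).
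\end{align*}
The second line is trivial when $j=1$. Moreover $np/j=\alpha w+O(d)$ and $na=\alpha+O(\frac1n)$. Adding up, we get (\ref{Lphi}) with the error $O(\phi d+\phi/j)$. For $\alpha<\rho<\min\{\mu,1\}$ we have $\phi(z)/j\leq Cx^\rho/j\leq Cn^{-\rho}$.
\end{proof}

The main term of (\ref{Lphi}) is $(1-\alpha)(\beta-\mu)z^\mu$ for $\phi=z^\mu$, and $(1-\alpha)z^\beta$ for $\phi=z^\beta\ln\frac1z$. The source in (\ref{Lu}) has exponent $1$, which equals $\beta$ exactly when $\alpha=\frac12$. Put
$$
R_\mu(x)=x^{\min\{\mu,\beta\}}\quad(\mu\neq\beta),\qquad R_\beta(x)=x^\beta\ln\tfrac1x.
$$

\begin{lemma}\label{maximum}
Let $\mu>\alpha$. Suppose that $f_n(0)=0$ and that, in a cone, $f$ is bounded and $n\cL f=O(x^\mu+n^{-\rho})$.
\begin{itemize}
\item[(a)] In a cone, $f=O(R_\mu(x)+n^{-\alpha})$.
\item[(b)] Suppose also that $\mu>\beta$ and $\limsup_n|f_n(\lfloor xn\rfloor)|=o(x^\beta)$ as $x\to0$. Then, for every $\eps>0$, $|f|\leq\eps x^\beta+C_\eps n^{-\alpha}$ in a cone depending on $\eps$.
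\end{itemize}
Moreover, $d=O(x^{\alpha/2})$ in a cone.
\end{lemma}

\begin{proof}
Let $\psi_n=\pi_n(2-n^{\alpha-\rho})\asymp n^{-\alpha}$. Then
$$
n\cL\psi=n\pi_{n+1}[n^{\alpha-\rho}-(n+1)^{\alpha-\rho}]\geq cn^{-\rho}.
$$
Suppose that $\phi$ is continuous, vanishes at $0$, is positive on $(0,1)$, and satisfies
\begin{equation}\label{super}
n\cL\phi(z)\geq cx^{\mu'}-Cn^{-\rho}
\end{equation}
in a cone, for some $\mu'\leq\mu$ and $c>0$. Put $B=C_1\phi(z)+C_2\psi_n$. First choose $C_1$ so that $C_1cx^{\mu'}$ dominates the term $O(x^\mu)$ in $n\cL f$, and so that $C_1\phi(z)\geq|f|$ at $j=\lfloor\delta n\rfloor$. Then choose $C_2$ so that $\cL B\geq|\cL f|$ in the cone and $B\geq|f|$ at $n=n_0$. Since $0\leq p\leq1-a_n$ and $\lfloor\delta(n+1)\rfloor-1\leq\lfloor\delta n\rfloor$, induction on $n$ gives $B\pm f\geq0$ in the whole cone. It remains to choose $\phi$.

If $\mu<\beta$, take $\phi=z^\mu$ and $\mu'=\mu$. Then (\ref{super}) follows from (\ref{Lphi}), because $d$ is small. By (\ref{Lu}), this case applies to $f=u$ with any $\mu\in(\alpha,\min\{\beta,1\})$. As $x\geq1/n$, we get $u=O(x^\alpha)$, and hence $d=O(x^{\alpha/2})$.

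With this bound on $d$, (\ref{Lphi}) gives (\ref{super}) in the other two cases. If $\mu=\beta$, take $\phi=z^\beta\ln\frac1z$ and $\mu'=\beta$. If $\mu>\beta$, take $\phi=z^\beta-z^{\mu'}$ with $\beta<\mu'<\min\{\mu,\beta+\frac\alpha2\}$. This proves (a). In the setting of (b), the value $C_1=\eps/2$ meets both requirements on $C_1$ once $\delta$ is small and $n_0$ is large.
\end{proof}

\begin{lemma}\label{ratios}
The following estimates hold in a cone.
\begin{itemize}
\item[(a)] If $\alpha<\frac12$, then $\lambda>0$ and $|u-(\alpha x/\lambda)^\beta|\leq\eps x^\beta+C_\eps n^{-\alpha}$. Here $\eps>0$ is arbitrary and the cone depends on it.
\item[(b)] If $\alpha=\frac12$, then $u=\frac{\sigma^2}2x\ln\frac1x+O(x+n^{-1/2})$.
\item[(c)] If $\alpha>\frac12$, then $u=\tau x+O(R_2(x)+n^{-\alpha})$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{Lu}) and Lemma \ref{maximum} with $\mu=1$,
\begin{equation}\label{rough}
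u=O(R_1(x)+n^{-\alpha}).
\end{equation}

Let $\alpha<\frac12$, so that $\beta<1$. By (\ref{rough}) and (\ref{ulimit}), $I_\nu'(x)=O(x^\beta)$ as $x\to0$. By Legendre duality $F(h)\geq ch^{1/\alpha}$ for small $h$, so $\lambda>0$. Convexity then gives $F'(h)\sim\frac\lambda\alpha h^{1/\beta}$, and its inverse function satisfies $I_\nu'(x)\sim(\alpha x/\lambda)^\beta$. For $f=u-(\alpha z/\lambda)^\beta$, Lemma \ref{operator} gives $n\cL f=O(x+x^{\beta+\alpha/2}+n^{-\rho})$. In view of (\ref{ulimit}), Lemma \ref{maximum}(b) applies and proves (a).

Let $\alpha\geq\frac12$. Put $e_n=n^{-(1+\alpha)/4}$ and $\zeta_n=\alpha^2\sum_{i\geq n}(\eta_{i+1}^2-\sigma^2)/i$. By (\ref{adm}), each of $\zeta_n$, $\chi_n-1$ and $\bar w_n-1$ is $O(e_n)$. Note that $xe_n\leq x^2+n^{-(1+\alpha)/2}$ and $\frac{1+\alpha}2>\alpha$. Since $\cL(\zeta z)=(\zeta_{n+1}-\zeta_n)z_{n+1}(j)+\zeta_n\cL z$, Lemma \ref{operator} gives
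\begin{equation}\label{corrected}
n\cL(u+\zeta z)=\alpha^2\sigma^2z+O(xd+n^{-\rho}).
\end{equation}

If $\alpha=\frac12$, then $\beta=1$ and $d=O(x^{1/4})$. For $f=u+\zeta z-\frac{\sigma^2}2z\ln\frac1z$ the main terms of (\ref{corrected}) and (\ref{Lphi}) cancel, so $n\cL f=O(x^{6/5}+n^{-\rho})$. Lemma \ref{maximum} gives $f=O(x+n^{-1/2})$. This proves (b), because $e_n\ln n\to0$.

If $\alpha>\frac12$, then (\ref{rough}) gives $d=O(x+e_n)$, so $xd=O(x^2+n^{-\rho})$. By (\ref{Lphi}), $n\cL z=(2\alpha-1)z+O(x^2+n^{-\rho})$. Hence $f=u+\zeta z-\tau z$ satisfies $n\cL f=O(x^2+n^{-\rho})$. Lemma \ref{maximum} with $\mu=2$ proves (c), because $f=u-\tau x+O(xe_n)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
Let $n\to\infty$ in Lemma \ref{ratios} and use (\ref{ulimit}). As $x\to0$, $I_\nu'(x)$ is asymptotic to $(\alpha x/\lambda)^\beta$, $\frac{\sigma^2}2x\ln\frac1x$ and $\tau x$ in the three cases. Integration gives (\ref{tri}), with $c_\nu=c_\alpha\lambda^{-\beta}$ and $0<\lambda<1$. Since $g_q(q,h)=h-\sigma^2q+O(h^2+q^2)$, equation (\ref{Delta}) gives
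$$
I_\nu''(x)=\frac{g_q(\alpha x,I_\nu'(x))}{x\Delta}\sim\beta\Big(\frac{I_\nu'(x)}x-\alpha\sigma^2\Big).
$$
This tends to $\infty$ for $\alpha\leq\frac12$, and to $\beta(\tau-\alpha\sigma^2)=\tau$ for $\alpha>\frac12$.
\end{proof}

We can now state the local results. Write $\Lambda_n(j)=nI_\nu(j/n)$.

\begin{theorem}\label{localthm}
\leavevmode
\begin{itemize}
\item[(a)] \textbf{Local moderate deviations}: for every $\eps>0$, in a cone depending on $\eps$,
$$
|\ln Y_n(j)-G_nj/s_n+\Lambda_n(j)|\leq\eps\Lambda_n(j)+C_\eps jn^{-\alpha}.
$$
\item[(b)] \textbf{Precise local deviations}: if $\alpha\geq\frac12$ and $k_n=o(t_n)$, then uniformly for $0\leq j\leq k_n$,
$$
Y_n(j)\sim\Theta_n(j),\qquad\text{where }\ \Theta_n(t)=\exp\Big\{\frac{G_nt}{s_n}-\frac{t^2}{2s_n^2}\Big\}.
$$
\item[(c)] \textbf{Local limit}: if $\alpha<\frac12$, then $\ln Y_n(\lfloor yn^\alpha\rfloor)$ converges to a continuous function $V(y)$, locally uniformly on $[0,\infty)$.
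\end{itemize}
\end{theorem}

\begin{proof}
We have $\ln Y_n(j)=\sum_{i<j}\ln r_n(i)$. By (\ref{mean}), in a cone and also for $i=0$,
\begin{equation}\label{logr}
\ln r_n(i)=G_n/s_n-u_n(i)+O(u_n(i)^2+n^{-\alpha}).
\end{equation}

(a) In all three cases Lemma \ref{ratios} gives $|u-I_\nu'(x)|\leq\eps I_\nu'(x)+C_\eps n^{-\alpha}$ in a cone, and we may assume $u^2\leq\eps u$ there. Moreover,
$$
0\leq\Lambda_n(j)-\sum_{i<j}I_\nu'(i/n)\leq I_\nu'(x)\leq Cx^\alpha\leq Cjn^{-\alpha}.
$$
Summing (\ref{logr}) proves (a), since $\eps$ is arbitrary.

(b) For $\alpha>\frac12$, Lemma \ref{ratios}(c) and (\ref{logr}) give $\ln Y_n(j)=\ln\Theta_n(j)+O(jR_2(x)+jn^{-\alpha})$. According as $\alpha$ is less than, equal to or greater than $\frac23$, the quantity $jR_2(x)$ equals $(j/n^\alpha)^{1/(1-\alpha)}$, $j^3n^{-2}\ln(n/j)$ or $j^3n^{-2}$. The error thus tends to $0$ for $j=o(t_n)$. For $\alpha=\frac12$ and $j\leq\sqrt n$, we have $x\ln\frac1x=\frac x2\ln n+O(n^{-1/2})$. Hence $u_n(j)=j/s_n^2+O(n^{-1/2})$, and the error in $\ln Y_n(j)$ is $O(j/\sqrt n)$.

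(c) For $j=O(n^\alpha)$ we have $x^\beta=O(n^{-\alpha})$, so $u$ and $d$ are $O(n^{-\alpha})$. In this range $f_n=u_n/\pi_n$ is therefore bounded and nondecreasing in $j$, and (\ref{Lu}) gives
$$
f_{n+1}(j)=f_n(j)-\frac{\alpha jw_{n+1}+O(1)}n\,[f_n(j)-f_n(j-1)]+O(n^{2\alpha-2}).
$$
Fix $\varphi\in C_c^\infty(0,\infty)$. Put $\omega_n=\chi_nn^{-\alpha}$, $\varphi_n(j)=\omega_n\varphi(j\omega_n)$ and $S_n=\sum_j\varphi_n(j)f_n(j)$. Summing by parts and using the bounded variation of $f_n$, we find that $S_{n+1}-S_n$ equals
$$
\sum_j\Big\{\varphi_{n+1}(j)-\varphi_n(j)+\frac{\alpha w_{n+1}}n\big[(j+1)\varphi_{n+1}(j+1)-j\varphi_{n+1}(j)\big]\Big\}f_n(j)
$$
up to an error $O(n^{-1-\alpha}+n^{2\alpha-2})$. Let $\tilde\varphi(t)=t\varphi(t)$. The square bracket is $\omega_n\tilde\varphi'(j\omega_n)+O(n^{-2\alpha})$. Since $\omega_{n+1}/\omega_n=1-\alpha w_{n+1}/n+O(n^{-2})$,
$$
\varphi_{n+1}(j)-\varphi_n(j)=-\frac{\alpha w_{n+1}}n\,\omega_n\tilde\varphi'(j\omega_n)+O(n^{-2-\alpha}).
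$$
The expression in braces is therefore $O(n^{-1-2\alpha})$, and there are $O(n^\alpha)$ nonzero terms. As $\alpha<\frac12$, the increments of $S_n$ are summable.

It follows that $\int\varphi(t)f_n(\lfloor tn^\alpha\rfloor)\,dt=S_n+o(1)$ converges. By local boundedness and approximation in $L^1$, so does $\int_0^yf_n(\lfloor tn^\alpha\rfloor)\,dt$, locally uniformly in $y$. Finally,
$$
\ln Y_n(\lfloor yn^\alpha\rfloor)=yn^\alpha(\bar w_n-1)-\int_0^yf_n(\lfloor tn^\alpha\rfloor)\,dt+o(1),
$$
and $n^\alpha(\bar w_n-1)$ converges by (\ref{mean}).
\end{proof}

\section{Global Precise Deviations}\label{global}

We now sum the local estimates. Inequality (\ref{tail}) controls the terms beyond their range.

\begin{proof}[Proof of the convergence statements in Theorem \ref{T2}]
Here $m=1$. By Lemma \ref{representation}, Theorem \ref{localthm}(c) and $\gamma>-1$,
$$
Z_n\Pw(K_n\leq Ln^\alpha)\to C_*\int_0^Ly^\gamma e^{V(y)}\,dy,\qquad L>0.
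$$
For large $L$, Theorem \ref{localthm}(a) and (\ref{tail}) give
$$
\limsup_{n\to\infty}Z_n\Pw(K_n>Ln^\alpha)\leq CL^{1+\gamma}\exp\big\{CL-\tfrac12c_\nu L^{\frac1{1-\alpha}}\big\},
$$
which tends to $0$ as $L\to\infty$. Hence $Z_n\to C_*\int_0^\infty y^\gamma e^{V(y)}dy\in(0,\infty)$, and the limiting density is proportional to $y^\gamma e^{V(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
The bounds following (\ref{mean}) show that $G_n=o(t_n/s_n)$. We can therefore choose $L_n=o(t_n/s_n)$ such that $L_n/(1+|G_n|+y_n)\to\infty$ and $j_0=L_ns_n$ is an integer.

Let $k\leq j_0+m$. Since $t_n/s_n^2\to0$, a bounded shift of $k$ changes $\Theta_n(k)$ by a factor $1+o(1)$. Since $k=o(n^\alpha)$, the terms with $l\geq2$ in Lemma \ref{representation} are negligible, by (\ref{coef}) and Theorem \ref{localthm}(b). Thus, uniformly in such $k$,
$$
Z_n\Pw(K_n=k)\sim\frac{C_*}{n^{\alpha(1+\gamma)}}\frac{\Gamma(k+\gamma)}{\Gamma(k)}\Theta_n(k).
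$$
We sum over $y_ns_n\leq k\leq j_0+m$. As $k$ and $n$ tend to infinity, $\frac{\Gamma(k+\gamma)}{\Gamma(k)}\Theta_n(k)$ is asymptotic to the integral of $t^\gamma\Theta_n(t)$ over any unit interval containing $k$. A bounded range of $k$ is negligible in both the sum and the integral, because $\Theta_n\to1$ on bounded sets and $\sum k^\gamma=\infty$. The sum is therefore asymptotic to
$$
C_*\Big(\frac{s_n}{n^\alpha}\Big)^{1+\gamma}\big[\Psi(y_n,G_n)-\Psi(L_n+o(1),G_n)\big].
$$

For large $n$, Theorem \ref{localthm}(b) gives $Y_n(j_0)\leq e^{-L_n^2/3}$. By (\ref{tail}), the terms with $k>j_0+m$ contribute at most $(s_n/n^\alpha)^{1+\gamma}e^{-L_n^2/4}$. Also $\Psi(L_n+o(1),G_n)\leq e^{-L_n^2/4}$. On the other hand, integration over $[y_n+1,y_n+2]$ shows that $\Psi(y_n,G_n)\geq e^{-o(L_n^2)}$. Hence
$$
Z_n\Pw(K_n\geq y_ns_n)\sim C_*(s_n/n^\alpha)^{1+\gamma}\Psi(y_n,G_n).
$$
The choice $y_n=0$ gives the formula for $Z_n$, and division completes the proof.
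\end{proof}

\begin{lemma}\label{allMDP}
Let $\alpha\in(0,1)$. If $k=k_n=o(n)$ and $k/(s_n(1+|G_n|))\to\infty$, then
$$
\ln\Pw(K_n\geq k)\sim-\Lambda_n(k).
$$
\end{lemma}

\begin{proof}
We may assume that $k$ is an integer. We first check that
\begin{equation}\label{small}
(1+|G_n|)\,k/s_n=o(\Lambda_n(k)).
\end{equation}
For $\alpha>\frac12$ this holds because $\Lambda_n(k)\sim k^2/(2s_n^2)$. For $\alpha<\frac12$ it holds because $G_n$ is bounded and $\Lambda_n(k)\asymp(k/s_n)^{1/(1-\alpha)}$. For $\alpha=\frac12$ put $k'=\min\{k,\sqrt n\}$. By convexity and (\ref{tri}), $\Lambda_n(k)/k\geq\Lambda_n(k')/k'\sim k'/(2s_n^2)$. Moreover $1+|G_n|=o(k'/s_n)$, since $G_n=o(\sqrt{\ln n})$. This proves (\ref{small}).

As $s_n=O(n^\alpha)$, Theorem \ref{localthm}(a) and (\ref{small}) give $\ln Y_n(j)\sim-\Lambda_n(j)$ uniformly for $k/2\leq j\leq2k$. By Lemma \ref{representation} and (\ref{tail}),
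$$
Z_n\Pw(K_n\geq k)\leq C(s_n/n^\alpha)^{1+\gamma}(k/s_n)^{\gamma+m}e^{-(1+o(1))\Lambda_n(k)}.
$$
For $\eps\in(0,1)$, the terms with $l=1$ and $k\leq j\leq(1+\eps)k$ give
$$
Z_n\Pw(K_n\geq k)\geq c_\eps(s_n/n^\alpha)^{1+\gamma}e^{-((1+\eps)^2+o(1))\Lambda_n(k)},
$$
where we used (\ref{tri}). The two preceding proofs show that $\ln Z_n=(1+\gamma)\ln(s_n/n^\alpha)+O(1+G_n^2)$. By (\ref{small}), both $1+G_n^2$ and $\ln(k/s_n)$ are $o(\Lambda_n(k))$. It remains to let $\eps\to0$.
\end{proof}

\begin{proof}[End of the proofs of Theorems \ref{T2} and \ref{T3}]
Take $k=yb_ns(n/b_n)=o(n)$. For $\alpha<\frac12$ we have $k/s_n=yb_n^{1-\alpha}$ and $\Lambda_n(k)\sim b_nc_\nu y^{1/(1-\alpha)}$. For $\alpha\geq\frac12$ we have $k/s_n\geq y\sqrt{b_n}$ for large $n$, and $\Lambda_n(k)\sim b_ny^2/2$. Lemma \ref{allMDP} now gives the MDP in Theorem \ref{T2} and Theorem \ref{T3}(b).

Finally, let the weights be i.i.d.\ and $\alpha\geq\frac12$. The sum $\alpha\sum_{i\leq n}i^{\alpha-1}\eta_i$ has independent, centered, uniformly bounded terms, and its variance is asymptotic to $(n^\alpha/s_n)^2\to\infty$. By Lindeberg's theorem, $G_n$ is asymptotically $N(0,1)$. By Kolmogorov's law of the iterated logarithm, $\limsup(\pm G_n)/\sqrt{2\ell_n}=1$ almost surely. Hence (b) applies almost surely when $b_n/\ell_n\to\infty$.

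If $b_n=O(\ell_n)$, then $b_ns(n/b_n)\sim\sqrt{b_n}\,s_n$. So $k\leq\frac12\sqrt{\ell_n}\,s_n$ for small $y$ and large $n$. Almost surely $G_n\geq\sqrt{\ell_n}$ along a subsequence. Along it, part (a) with $y_n=\frac12\sqrt{\ell_n}$ gives
$$
\Pw(K_n\geq k)\geq(1+o(1))\frac{\Psi(G_n/2,G_n)}{\Psi(0,G_n)}\to1.
$$
This proves (c).
\end{proof}

\section{Concluding Remarks}\label{remarks}

Weights of mean one arise in Bayesian inference. Suppose that only the indicators $\xi_i$ are observed, and that each is misreported independently with probability $\eps\in(0,\frac12)$. Under an Ewens-Pitman prior the posterior is $\Pw$, with $w_i=(1-\eps)/\eps$ if observation $i$ is reported as new and $w_i=\eps/(1-\eps)$ otherwise. If the true sequence contains finitely many types, then all but finitely many weights are i.i.d.\ with mean one, so $w$ is almost surely admissible. The posterior number of types is then of order $s_n$ in probability. It inherits the exponent of the prior for $\alpha<\frac12$, and it has exponent $\frac12$ for every larger $\alpha$.

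The model has two classical neighbours. At the formal endpoint $\alpha=l=m=1$, the recursion (\ref{rec}) generates the normalized elementary symmetric polynomials of $w_2,\dots,w_n$. Their asymptotics for growing degree were studied in \cite{HS,vEH}. For disordered pinning models, Giacomin and Toninelli \cite{GT} proved that the free energy vanishes at least quadratically at the critical point. Here (\ref{tri}) gives the exact behaviour $F(h)\sim h^2/(2\tau)$ for $\alpha>\frac12$, and it does so for periodic weights as well.

Our tail estimates have relative error $o(1)$ only on the fluctuation scale for $\alpha<\frac12$, and at levels $o(t_n)$ for $\alpha\geq\frac12$. At higher levels they are logarithmic. We have not proved that $t_n$ is the largest possible range, and we have not treated unbounded weights.

\begin{thebibliography}{99}
\bibitem{BF} B. Bercu and S. Favaro, \emph{A new look on large deviations and concentration inequalities for the Ewens-Pitman model}, arXiv:2503.06783.
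\bibitem{BMMU} J. E. Bj\"ornberg, C. Mailler, P. M\"orters and D. Ueltschi, \emph{A two-table theorem for a disordered Chinese restaurant process}, arXiv:2303.12623.
\bibitem{vEH} A. J. van Es and R. Helmers, \emph{Elementary symmetric polynomials of increasing order}, Probab. Theory Related Fields 80 (1988), 21--35.
\bibitem{E} L. C. Evans, \emph{The perturbed test function method for viscosity solutions of nonlinear PDE}, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 359--375.
\bibitem{FFG} S. Favaro, S. Feng and F. Gao, \emph{Moderate deviations for Ewens-Pitman sampling models}, Sankhya A 80 (2018), 330--341.
\bibitem{FH} S. Feng and F. M. Hoppe, \emph{Large deviation principles for some random combinatorial structures in population genetics and Brownian motion}, Ann. Appl. Probab. 8 (1998), 975--994.
\bibitem{GLT} G. Giacomin, H. Lacoin and F. L. Toninelli, \emph{Disorder relevance at marginality and critical point shift}, arXiv:0906.1942.
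\bibitem{GT} G. Giacomin and F. L. Toninelli, \emph{Smoothing effect of quenched disorder on polymer depinning transitions}, Comm. Math. Phys. 266 (2006), 1--16.
\bibitem{HS} G. Hal\'asz and G. J. Sz\'ekely, \emph{On the elementary symmetric polynomials of independent random variables}, Acta Math. Acad. Sci. Hungar. 28 (1976), 397--400.
\bibitem{H} A. B. Harris, \emph{Effect of random defects on the critical behaviour of Ising models}, J. Phys. C 7 (1974), 1671--1692.
\bibitem{HK} M. Harris and M. Keane, \emph{Random coin tossing}, Probab. Theory Related Fields 109 (1997), 27--37.
\bibitem{K} D. C. Kurtz, \emph{A note on concavity properties of triangular arrays of numbers}, J. Combin. Theory Ser. A 13 (1972), 135--139.
\bibitem{PZ} Z. Peng and Y. Zhou, \emph{Precise deviations for the Ewens-Pitman model}, arXiv:2512.12323.
\bibitem{P} J. Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Math. 1875, Springer, 2006.
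\bibitem{Y} N. Yao, \emph{Moderate deviations for random-indexed cluster counts in hierarchical Pitman-Yor models}, arXiv:2610.05328.
\end{thebibliography}

\end{document}
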